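# A Whole-Sample Independence Theorem for Diffusion Maps of Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric network inference often embeds the nodes in Euclidean space and treats the embedded points as independent observations. Existing limit theorems justify this for a fixed number of nodes, whereas a dependence test uses all of them. We determine, in total variation, the joint law of all $n$ rows of a diffusion map or adjacency spectral embedding, after adding a Gaussian jitter that may be a vanishing fraction of the sampling error. The embedding is asymptotically an explicit linear correction of independent rows. The result holds from polylogarithmic to linear expected degree, and needs no low-rank, smoothness or exchangeability assumption. At any fixed jitter level, the embedding and the product of its row laws are mutually contiguous, so a test is consistent on the network exactly when it is consistent on independent rows. For block models we give a necessary and sufficient condition for the whole embedding to be asymptotically conditionally *i.i.d.* In the sparse symmetric two-block model, it holds exactly when the nontrivial eigenvalue of the random walk is at least $(\sqrt5-1)/2$.

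*Keywords:* diffusion maps, spectral embedding, total variation, contiguity, de Finetti theorem, testing independence

## 1 Introduction

Most statistical methods are designed for independent observations, and a network does not come in that form. A common remedy is to represent each node by a few eigenvector coordinates and pass these vectors to a standard method. Tests of dependence between a network and its nodal attributes have been built in this way [1–3]. However, all the vectors are computed from the same edges. The remedy therefore raises a basic question: how far is an embedded network from an independent sample?

Mathematically, the diffusion map [4] turns an $n\times n$ adjacency matrix into $n$ points of $\mathbb R^q$. The starting point of this paper is Lemma 2.1 of [1], which reappears as Theorem 1 of [2]. It observes that these points are exchangeable when the graph is, and invokes de Finetti's theorem to regard them as asymptotically conditionally *i.i.d.* But finite exchangeability in general controls only $o(\sqrt n)$ of the $n$ points [5]. A statistic such as the multiscale generalized correlation (`MGC`) uses all of them, and uses them discontinuously through ranks and neighborhood selection.

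Eigenvector theory has since become much more precise. Central limit theorems cover a fixed number of rows, or fixed projections, of adjacency and Laplacian embeddings [6–10], in some cases down to logarithmic degree [8]. There are also limits for entrywise averages [11] and uniform entrywise expansions [12]. These results do not determine the joint law of all rows. At expected degree $d$, the linearization error in a standardized row is typically of order $d^{-1/2}$. Its total squared size is then of order $n/d$, which diverges for every sparse graph.

On the other hand, whole-sample comparisons are known for other objects. McKay and Wormald [13] approximate the degree sequence of an Erdős–Rényi graph by a model built from independent binomials. Maugis [14] shows that rooted subgraph counts can be treated as an *i.i.d.* sample for purposes such as likelihood estimation. Han and Niles-Weed [15] bound the $\chi^2$ divergence of a noisy exchangeable sequence from a mixture of *i.i.d.* laws, and Arnese and Lacker [16] give criteria for approximate independence of typical marginals. We know of no corresponding result for the eigenvectors of a sparse graph.

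We prove such a result for the embedding with a small Gaussian jitter added. All nonlinear effects are absorbed into the laws of the individual rows, and the remaining dependence is described by one explicit covariance matrix. This gives the exact asymptotic distance from independence, a transfer principle for arbitrary tests and estimators, and a sharp whole-sample de Finetti theorem for block models. The proof computes the score of the joint law one node at a time. It uses the leave-one-out construction of [12], and the idea of proving strong limit theorems through Gaussian smoothing and Fisher information, as in [17].

## 2 Results

### 2.1 Diffusion Maps and Their Covariance

Let $A$ be a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$. Put $M=EA$, and let $d\in[1,n]$ be the scale of the degrees. An exchangeable graph has this form given its latent positions.

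Fix $\alpha\in\{0,1\}$, a diffusion time $t>0$ and a dimension $q$. For a symmetric nonnegative matrix $B$, put
$$D_B=\alpha\,\mathrm{diag}(B\mathbf 1)+(1-\alpha)\,d\,I .$$
Select $q$ eigenvalues of $D_B^{-1}B$ by their positions in the ordered spectrum. A selected eigenvalue $\lambda_B$, with right eigenvector $\phi_B$ normalized by $|\phi_B|^2=n$, gives the column
$$u_B=|\lambda_B|^t\phi_B .$$
Its sign is chosen so that $u_B\cdot u_M>0$. The $q$ columns form $U_B$, and we put $U_B=0$ when this prescription is not well defined. For $\alpha=1$, $U_A$ is the diffusion map of [1] restricted to $q$ coordinates. For $\alpha=0$ and $t=1/2$, it is a multiple of the adjacency spectral embedding.

**Assumption 2.1.** For a constant $K\ge1$, we have $p_{ij}\le d/n$ and $D_M\succeq(d/K)I$. Each selected eigenvalue of $D_M^{-1}M$ is simple, and is at distance at least $1/K$ from zero and from the rest of the spectrum.

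The sampling error of a row has scale $d^{-1/2}$. We study the *jittered map* $U_A+\varepsilon d^{-1/2}g$, where $0<\varepsilon\le1$ and $g$ has standard normal entries, independent of each other and of $A$. Its standardized form is
$$Y=\xi+\varepsilon g,\qquad \xi=\sqrt d\,(U_A-EU_A).$$
We regard $Y$ as a vector in $\mathbb R^{nq}$ with rows $Y_i\in\mathbb R^q$. Let $\mu$ be its law, $\nu_i$ the law of $Y_i$, and $\nu=\nu_1\otimes\cdots\otimes\nu_n$.

For each column write $u=u_M$ and $\lambda=\lambda_M$, and define
$$J=\frac{\lambda D_M-M}{d}+\frac{\lambda}{t}\,\frac{D_Muu^T}{d\,|u|^2},\qquad R=J^{-1},\qquad G=\frac d\lambda D_M^{-1},\qquad b_{ij}=u(j)-\alpha\lambda u(i).$$
Combining the columns makes $J,R,G$ matrices on $\mathbb R^{nq}$ and $b_{ij}$ a vector in $\mathbb R^q$. Let $G_i$ be the $i$th diagonal $q\times q$ block of $G$. The linearization of $\xi$ is $R\eta$, where
$$\eta_i=d^{-1/2}\sum_j(A_{ij}-p_{ij})\,b_{ij}.$$
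With $s_{ij}=p_{ij}(1-p_{ij})$, the covariance $\Omega$ of $\eta$ has blocks $\Omega_{ii}=d^{-1}\sum_js_{ij}b_{ij}b_{ij}^T$ and $\Omega_{ij}=d^{-1}s_{ij}b_{ij}b_{ji}^T$ for $i\ne j$. Set
$$\Gamma=R\Omega R^T+\varepsilon^2I,\qquad \Sigma_i=G_i\Omega_{ii}G_i+\varepsilon^2I_q,\qquad \Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_n),$$
$$S=\Sigma^{1/2}\big(\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\big)^{1/2}\Sigma^{-1/2}. \tag{1}$$
Finally, let $\omega=\min\{1,\lambda_{\min}(\Gamma),\lambda_{\min}(\Sigma)\}$. We always have $\omega\ge\varepsilon^2$.

### 2.2 The Joint Law of All Rows

Write $\mathrm{TV}$ for total variation distance, and $S_\#\nu$ for the law of $Sy$ when $y\sim\nu$. All proofs are in the Appendix.

**Theorem 2.2** (Whole-sample law of the embedding)**.** Under Assumption 2.1 there is a constant $C=C(K,q,t)$ such that the following hold for all $n\ge3$, with
$$\Delta=C\,(\varepsilon^{-1}\log n)^{C}\,d^{-1/8}.$$

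(a) $\mathrm{TV}(\mu,S_\#\nu)\le\Delta$, and every entry of $S-I$ has absolute value at most $C\varepsilon^{-C}/n$.

(b) $\big|\mathrm{TV}(\mu,\nu)-\mathrm{TV}\big(N(0,\Gamma),N(0,\Sigma)\big)\big|\le\Delta$.

(c) For every measurable set $\mathcal A$ and every $x\ge1$,
$$\mu(\mathcal A)\le e^x\big(\nu(\mathcal A)+\Delta\big)+C\omega^{-4}/x,$$
and the same holds with $\mu$ and $\nu$ exchanged.

(d) For every set $\mathcal I$ of nodes, with subscripts denoting marginal laws,
$$\mathrm{TV}(\mu,\ \nu_{\mathcal I}\otimes\mu_{\mathcal I^c})\le C\omega^{-2}\sqrt{|\mathcal I|/n}+\Delta .$$

We have $\Delta\to0$ once $d$ exceeds a fixed power of $\log n$, even with $\varepsilon=d^{-c}$ for a small $c>0$. Part (a) then approximates the distribution of every statistic of the jittered map, however irregular, by a model with independent inputs. The exact row laws $\nu_i$ are kept because Gaussian approximation errors would accumulate over $n$ rows.

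Suppose also that $\omega$ is bounded below, as it is for fixed $\varepsilon$. Part (c) says that $\mu$ and $\nu$ are mutually contiguous. Part (d) says that any prescribed $o(n)$ rows are asymptotically independent of each other and of all the remaining rows. This is the property needed to hold out a test set after embedding the whole graph.

### 2.3 Dependence Testing on Exchangeable Graphs

Let $(Z_i,X_i)$ be *i.i.d.* pairs of a latent position and an attribute, with arbitrary dependence within a pair. Given these pairs, generate $A$ with $p_{ij}=(d/n)W(Z_i,Z_j)$, where $W$ is symmetric and $0\le W\le1$. Assume that $\bar W(z)=EW(z,Z_1)$ is bounded away from zero. Take $\alpha=1$, and select the coordinates corresponding to $q$ fixed simple nonzero eigenvalues of the operator with kernel $W(z,z')/\bar W(z)$.

Define the *independent version* of the data as follows. Given $(Z,X)$, generate $n$ independent copies of the graph and jitter, and take the $i$th embedded point from the $i$th copy.

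**Corollary 2.3** (Transfer of consistency)**.** Fix $\varepsilon>0$, and let $d\ge(\log n)^{C'}$ for a sufficiently large constant $C'$. The joint law of $Z$, $X$ and the jittered diffusion map is mutually contiguous with that of the independent version. Hence any sequence of possibly randomized tests has power tending to one under the first law if and only if it does under the second. Every rate of convergence in probability is also the same under both laws.

The corollary applies to `MGC`, distance correlation, nearest-neighbor rules, and any procedure tuned on the same data. For questions of consistency and rates, the jittered map may thus be analyzed as a sample observed with conditionally independent measurement errors.

## 3 Block Model Study

Suppose the nodes are divided into given blocks of at least $n/K$ nodes each, and that $p_{ij}$ depends only on the blocks of $i$ and $j$ for $i\ne j$. Call a law on $\mathbb R^{nq}$ *conditionally i.i.d.* if it is a mixture of laws whose rows are independent and identically distributed within each block. This is the conclusion of Lemma 2.1 of [1], given the labels and applied to the whole sample.

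**Theorem 3.1** (Whole-sample de Finetti theorem)**.** Consider a sequence of block models satisfying Assumption 2.1, with $\Delta\to0$ and $\omega$ bounded below.

(a) After each block is centered at its sample mean, the total variation distance between $\mu$ and $\nu$ tends to zero.

(b) The law $\mu$ is within $o(1)$ in total variation of some conditionally *i.i.d.* law if and only if
$$\liminf_{n\to\infty}\lambda_{\min}(\Gamma-\Sigma)\ge0 .$$

Both cases of (b) occur in the simplest model. Take two equal blocks with labels $c_i=\pm1$, and
$$p_{ij}=\frac d{2n}(1+\lambda c_ic_j),\qquad 0<|\lambda|<1,\qquad d=o(n).$$
Use the nontrivial diffusion coordinate at time $t\ge1$, and assume $\Delta\to0$. Up to $o(1)$ errors,
$$u=|\lambda|^tc,\qquad G=\frac2\lambda I,\qquad \Omega_{ii}=\tfrac12|\lambda|^{2t}(1-\lambda^2).$$
Thus $\Sigma=(\sigma^2+\varepsilon^2)I$, with $\sigma^2=2|\lambda|^{2t-2}(1-\lambda^2)$. On the vectors $\mathbf 1$ and $c$, the matrix $\Omega$ has eigenvalues $(1-\lambda)\Omega_{ii}$ and $2\Omega_{ii}$, while $R$ has eigenvalues $2/(\lambda-1)$ and $2t/\lambda$. The corresponding eigenvalues of $\Gamma$ are
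$$\frac{\lambda^2}{1-\lambda}\,\sigma^2+\varepsilon^2\qquad\text{and}\qquad 2t^2\sigma^2+\varepsilon^2 .$$
On the orthogonal complement of these two vectors, $\Gamma-\Sigma$ is $O(1/n)$.

Here $\omega$ stays bounded below as $\varepsilon\to0$. In that limit Theorem 2.2(b) gives
$$\mathrm{TV}(\mu,\nu)\longrightarrow \mathrm{TV}\Big(N(0,I_2),\ N\big(0,\mathrm{diag}\big(\tfrac{\lambda^2}{1-\lambda},\,2t^2\big)\big)\Big).$$
At the time $t=5$ used in [1], the between-block contrast has 50 times the variance that independent rows would give, and the limit exceeds $0.73$. The correction $S$ therefore cannot be omitted.

By Theorem 3.1(b), the embedding is asymptotically conditionally *i.i.d.* exactly when $\lambda^2\ge1-\lambda$, that is, when
$$\lambda\ge\frac{\sqrt5-1}{2}.$$
Below this value, the mean of the embedded points fluctuates less than any mixture of independent samples with the same empirical distributions allows.

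## 4 Conclusion And Future Work

We have identified the joint law of all rows of a slightly jittered spectral embedding, for sparse and dense graphs alike. When $\omega$ is bounded below, the dependence among the rows cannot affect consistency or rates. It can change limiting distributions, and $\Gamma$ describes the change.

Three limitations remain. First, we need a jitter of relative size at least $d^{-c}$, and we prove no total variation statement for the unjittered or merely rounded map. Second, the number of coordinates is fixed and the selected eigenvalues are simple. Third, we have not optimized the exponent $1/8$ or the power of $\log n$, so logarithmic degrees are not covered.

## 5 Appendix

### 5.1 Notation

Put $\delta=d^{-1/2}\ge n^{-1/2}$ and $L=\varepsilon^{-1}\log n$. Write $x\lesssim y$ for $x\le Cy$. Write $x\prec y$, or $x=O_\prec(y)$, for $|x|\le CL^Cy$. Constants depend only on $K,q,t$.

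The probability bounds in Theorem 2.2 are trivial if $\Delta\ge1$. We may therefore assume $d\ge C_0L^{C_0}$, with $C_0$ as large as needed. Then $\varepsilon\ge1/n$, and all quantities below that are $O_\prec(\delta^{1/4})$ are small.

The Euclidean, operator, Frobenius and $L^2$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. A law and its density share a symbol. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(e^{-c\log^2n})$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Since $|U_A|$ is bounded by a power of $n$, we may restrict moment estimates to events that hold w.o.p.

A matrix is *flat* if its entries are $O_\prec(1/n)$. If $N_1,N_2$ are flat and $\|B\|\prec1$, then $N_1BN_2$ is flat. Deterministic estimates are proved one column at a time, and we write $\bar D_B=D_B/d$.

We first check the population quantities. We have $|\lambda|\asymp1$ and $|u|^2\asymp n$, and the equation $\lambda D_Mu=Mu$ gives $\|u\|_\infty\lesssim1$. Suppose $Jx=y$. Taking the inner product with $u$ gives $|u\cdot x|\lesssim\sqrt n\,|y|$. Hence $|(\lambda\bar D_M-M/d)x|\lesssim|y|$, and the spectral gap puts $x$ within $O(|y|)$ of a multiple of $u$. Together these give $|x|\lesssim|y|$, so $R$ exists and $\|R\|\lesssim1$.

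The matrix $N=J-G^{-1}$ has entries $O(1/n)$, and hence so does
$$R-G=-GNG+GNRNG .$$
It follows that $R$ has bounded absolute row and column sums, that $\|\Gamma\|+\|\Sigma\|\lesssim1$, and that $\Gamma-\Sigma$ has entries $O(1/n)$. The same resolvent identity shows that $\Gamma^{-1}-\Sigma^{-1}$ is flat.

### 5.2 Changing One Node or One Edge

Call $B$ *admissible* if $\|B-M\|+\|(B-M)\mathbf 1\|_\infty\prec\sqrt d$. Call it *regular* if in addition $\|u_B-u\|_\infty\prec\delta$ for every column. The constants in these definitions are enlarged a bounded number of times below.

Define $J_B$, $R_B$ and $b^B_{kl}$ as in Section 2.1, with $B$ in place of $M$. For admissible $B$, the Weyl and Davis–Kahan inequalities applied to $D_B^{-1/2}BD_B^{-1/2}$ give
$$|\lambda_B-\lambda|+n^{-1/2}|u_B-u|+\|J_B-J\|+\|R_B-R\|\prec\delta. \tag{2}$$

**Lemma 5.1** (Difference formula)**.** Let $B,B'$ be admissible. Put $x=u_{B'}-u_B$ and $\zeta_k=d^{-1}\sum_l(B'-B)_{kl}\,b^{B'}_{kl}$. Then $|x|\lesssim|\zeta|$, $|\lambda_{B'}-\lambda_B|\lesssim|u_B\cdot\zeta|/n$, and
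$$x=R_B\zeta-(\lambda_{B'}-\lambda_B)R_B\bar D_Bx+\theta u_B,\qquad|\theta|\lesssim|\zeta|^2/n. \tag{3}$$
In particular $|x-R_B\zeta|\lesssim|\zeta|^2/\sqrt n$.

***Proof.*** The two eigenvector equations give
$$(\lambda_B\bar D_B-B/d)\,x=\zeta-(\lambda_{B'}-\lambda_B)\bar D_Bu_{B'} .$$
The inner product with $u_B$ gives the eigenvalue bound. By our normalization,
$$\lambda_{B'}=\lambda_B\big(|u_{B'}|/|u_B|\big)^{1/t}=\lambda_B+\frac{\lambda_B}t\,\frac{u_B\cdot x}{|u_B|^2}+O(|x|^2/n).$$
Therefore
$$J_Bx=\zeta-(\lambda_{B'}-\lambda_B)\bar D_Bx+O(|x|^2/n)\,\bar D_Bu_B .$$
Since $R_B\bar D_Bu_B=(t/\lambda_B)u_B$, this is (3) with $|\theta|\lesssim|x|^2/n$. By (2), the last two terms of (3) have norm $O_\prec(\delta|x|)$. Absorbing them gives $|x|\lesssim|\zeta|$. □

Fix a node $i$. Let $H$ be $A$ with row and column $i$ replaced by those of $M$, and let $a$ be row $i$ of $A-M$. Then $a$ and $H$ are independent. Write $E_a$ for expectation with $H$ fixed, and put
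$$\xi^H=\sqrt d\,(U_H-EU_A),\qquad v=\xi-\xi^H,\qquad v^0=R\eta^a,$$
where $\eta^a_i=\eta_i$ and $\eta^a_j=\delta a_jb_{ji}$ for $j\ne i$. The subscript $-i$ removes row $i$. Since the off-diagonal entries of $R$ are $O(1/n)$,
$$v^0_{-i}=Va\quad\text{for a deterministic matrix with }\|V\|\lesssim\delta. \tag{4}$$

Call $H$ *typical* if it is regular and $|\xi^H_i|\prec\delta$. Given a regular $H$, call $a$ *good* if, for every column,
$$|a\cdot\mathbf 1|+|a\cdot u|\prec\sqrt d,\qquad |a\cdot(u_H-u)|\prec1 .$$
A good $a$ satisfies $|a|^2\lesssim d$ and $|\eta^a|\prec1$.

**Lemma 5.2** (One node)**.**

(i) W.o.p. $A$ is regular and $H$ is typical. For every regular $H$, the row $a$ is good w.o.p.

(ii) If $H$ is regular and $a$ is good, then $A$ is regular and
$$|v|\prec1,\qquad|v-v^0|\prec\delta,\qquad|v_i-G_i\eta_i|\prec\delta,\qquad|\lambda_A-\lambda_H|\prec\delta/\sqrt n .$$

(iii) If $H$ is regular, $w$ depends only on $H$, and $w_i=0$, then
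$$E_a\big[(w\cdot(v-v^0))^2+|((R_A-R)w)_i|^2;\ \text{good}\big]\prec\delta^2|w|^2/n .$$
By (4), it follows that $E_a[(w\cdot v)^2+(w\cdot v^0)^2;\ \text{good}]\prec|w|^2/n$.

***Proof.*** *Regularity.* By Bernstein's inequality, $|a\cdot x|\le\sqrt d\,(\log n)\|x\|_\infty$ w.o.p. for each fixed $x$. This proves the claim about good rows. Together with the matrix Bernstein inequality [18], it also shows that $A$ and $H$ are admissible w.o.p.

Lemma 5.1 with $(B,B')=(A,H)$ now gives $|u_A-u_H|\prec\delta\|u_H\|_\infty$ w.o.p. In particular $\|u_H\|_\infty\le2\|u_A\|_\infty$. The matrices $H$ and $M$ have the same $i$th row, so their eigenvector equations and (2) give $|u_H(i)-u(i)|\prec\delta$. Taking all $i$ together,
$$\|u_A-u\|_\infty\prec\delta(1+\|u_A\|_\infty).$$
Thus $A$ and $H$ are regular w.o.p.

*Part (ii).* Here $A$ is admissible. The same use of Lemma 5.1 gives $|u_A-u_H|\prec\delta$, the eigenvalue bound, and the regularity of $A$.

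Now take $(B,B')=(H,A)$. Then $\sqrt d\,\zeta=\eta^a+\tau$, where
$$\tau_i=\delta\sum_ja_j(b^A_{ij}-b_{ij}),\qquad\tau_j=\delta a_j(b^A_{ji}-b_{ji})\quad(j\ne i).$$
Regularity gives $|\tau_{-i}|\prec\delta$. Goodness and the bound $|a|\,|u_A-u_H|\prec1$ give $|\tau_i|\prec\delta$. Lemma 5.1 yields
$$|v-R_H(\eta^a+\tau)|\prec\delta/\sqrt n. \tag{5}$$
The remaining claims follow from (2) and the flatness of $R-G$.

*Part (iii).* The off-diagonal entries in row and column $i$ of $J_H$ are $O(1/n)$, and differ from those of $J$ by $O_\prec(\delta/n)$. Solving the $i$th equation of $J_Hx=w$, and of $Jx=w$, for $x_i$ gives
$$|(R_Hw)_i|\lesssim|w|/\sqrt n,\qquad|((R_H-R)w)_i|\prec\delta|w|/\sqrt n. \tag{6}$$
The same holds for the transposes. Put $\tilde w=R_H^Tw$. By (5),
$$w\cdot(v-v^0)=\tilde w\cdot\tau+(\tilde w-R^Tw)\cdot\eta^a+O_\prec(\delta|w|/\sqrt n).$$
The $i$th terms of both inner products are controlled by (6). For the other terms we use $E_a(\delta a\cdot x)^2\le|x|^2/n$, valid whenever $x$ does not depend on $a$. Together with (2), this controls the second inner product. For the first, write
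$$b^A_{ji}-b_{ji}=(u_A-u)(i)-\alpha(\lambda_A-\lambda)u(j)-\alpha\lambda_A(u_H-u)(j)-\alpha\lambda_A(u_A-u_H)(j).$$
Each of the first three terms contributes a factor $O_\prec(\delta)$ times $\delta a\cdot x$, where $x$ does not depend on $a$ and $|x|\prec|w|$. By Cauchy–Schwarz, the fourth contributes $O_\prec(\delta^2)(\sum_j\tilde w_j^2a_j^2)^{1/2}$. All four have second moment $O_\prec(\delta^2|w|^2/n)$.

Next put $x=R_Hw$, so that $|R_Aw-x|\lesssim|(J_A-J_H)x|$. We have $|u_A-u_H|+|\bar D_Au_A-\bar D_Hu_H|\prec\delta$. The changes in the eigenvalue and in the rank-one term therefore contribute $O_\prec(\delta/\sqrt n)$ to $\|J_A-J_H\|$. The rest of $(J_A-J_H)x$ has norm at most
$$Cd^{-1}\Big(|a\cdot x|+(|a|+|a\cdot\mathbf 1|)|x_i|+\big(\textstyle\sum_ja_j^2x_j^2\big)^{1/2}\Big).$$
By (6), its second moment is $O_\prec(\delta^2|w|^2/n)$. The second bound in (6) completes (iii).

*Typicality.* Apply (3) to $(M,A)$. For each $i$ we have $\sqrt d\,\zeta_i=\eta_i+\tau_i$, with the $\tau_i$ bounded above. Since $R$ has bounded row sums,
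$$\|\sqrt d\,(u_A-u)-R\eta\|_\infty\prec\delta\quad\text{w.o.p.}$$
Bernstein's inequality gives $\|(R-G)\eta\|_\infty\prec n^{-1/2}$ w.o.p. Subtracting expectations, we get $\|\xi-G\eta\|_\infty\prec\delta$ w.o.p. By (ii), $|\xi_i^H|\prec\delta$ w.o.p. □

For a pair $e=\{k,l\}$, let $A^e$ be $A$ with that edge flipped, and put $\partial_eF=F|_{A_e=1}-F|_{A_e=0}$. The Efron–Stein inequality reads $\mathrm{Var}\,F\le\sum_es_eE(\partial_eF)^2$.

By Lemma 5.1 with $|\zeta|\lesssim1/d$, flipping one edge of a regular matrix preserves regularity. For regular $A$, formula (3) then gives $|\partial_e\xi|\lesssim\delta$ and, in each column,
$$\big\|\partial_e\xi-\delta R_A\big(b^{A^e}_{kl}\mathbf 1_k+b^{A^e}_{lk}\mathbf 1_l\big)\big\|_\infty\lesssim\delta^3/n, \tag{7}$$
where $\mathbf 1_k$ is a coordinate vector.

**Lemma 5.3** (Linear statistics)**.** For deterministic $x$, we have $E(x\cdot(\xi-R\eta))^2\prec\delta^2|x|^2$. In particular $\|\mathrm{Cov}\,Y\|\lesssim1$.

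Moreover, let $k(Y)=(k_j(Y_j))_j$, where each $k_j:\mathbb R^q\to\mathbb R^q$ and its first two derivatives are uniformly $O_\prec(\delta)$, and $Ek_j(Y_j)$ is negligible. Then $E|Nk(Y)|^2\prec\delta^2$ for every deterministic flat $N$.

***Proof.*** We have $\partial_eR\eta=\delta R(b_{kl}\mathbf 1_k+b_{lk}\mathbf 1_l)$. For regular $A$, the bounds (2) and (7) give, simultaneously for all $x$,
$$\sum_es_e\big(x\cdot\partial_e(\xi-R\eta)\big)^2\prec\delta^2|x|^2,\qquad\sum_es_e(x\cdot\partial_e\xi)^2\lesssim|x|^2. \tag{8}$$
Efron–Stein gives the first claim.

Let $w$ be a row of $N$, and put $F=w\cdot k(Y)$ and $x=\nabla_YF$. Then $|x|^2\prec\delta^2/n$ and $\partial_eF=x\cdot\partial_e\xi+O_\prec(\delta^3/n)$. Efron–Stein in $A$, the Gaussian Poincaré inequality in $g$, and (8) give $\mathrm{Var}\,F\prec\delta^2/n$. Now sum over the rows of $N$. □

### 5.3 The Score of the Joint Law

Let $\varphi$ and $\gamma_i$ be the densities of $N(0,\varepsilon^2I_q)$ and $N(0,\Sigma_i)$. Put
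$$\mathcal B_i=\{y:|\Sigma_i^{-1/2}y|\le(\log n)^{2/3}\}.$$

We use Zaitsev's coupling in the form stated in [19, (1.1)]. A sum of independent centered vectors in $\mathbb R^q$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $x$ with probability at most $C_qe^{-c_qx/b}$. By Lemma 5.2, there is thus $\xi_i^\circ\sim N(0,\Sigma_i-\varepsilon^2I_q)$ with
$$|\xi_i-\xi_i^\circ|+|G_i\eta_i-\xi_i^\circ|\prec\delta\quad\text{w.o.p.}$$
In particular $\nu_i(\mathcal B_i^c)$ is negligible.

If $|x-x'|\prec\delta$ and $\beta$ is a multi-index with $|\beta|\le4$, then
$$|\partial^\beta\varphi(y-x)|\prec\varphi(y-x')+e^{-c\log^2n}. \tag{9}$$
This follows by considering separately $|y-x'|\le\varepsilon\log n$ and its complement. On $2\mathcal B_i$ we have $E\varphi(y-\xi_i^\circ)=\gamma_i(y)\gtrsim e^{-2(\log n)^{4/3}}$, which dominates the exceptional terms. The mean value theorem therefore gives
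$$E\,\partial^\beta\varphi(y-\xi_i)=\partial^\beta\gamma_i(y)+O_\prec(\delta\gamma_i(y)),\qquad y\in2\mathcal B_i,\quad|\beta|\le3. \tag{10}$$
The same holds with $G_i\eta_i$ in place of $\xi_i$.

Let $h_i$ be $\log(\nu_i/\gamma_i)$ multiplied by a fixed smooth cutoff, scaled to equal one on $\mathcal B_i$ and zero outside $2\mathcal B_i$. By (10), $h_i$ and its first three derivatives are $O_\prec(\delta)$ everywhere. Define
$$r_i\propto\gamma_ie^{h_i},\qquad r=r_1\otimes\cdots\otimes r_n,\qquad h(y)=\sum_ih_i(y_i).$$
Then $\mathrm{TV}(r,\nu)$ and the mean of $r_i$ are negligible. Integration by parts gives $E_{r_i}\nabla h_i=\Sigma_i^{-1}E_{r_i}y$. Hence $\nabla h_i$ has negligible mean under both $r_i$ and $\nu_i$. By Lemma 5.3,
$$E|NY|^2\prec1,\qquad E|N\nabla h(Y)|^2\prec\delta^2\qquad\text{for flat }N. \tag{11}$$

The next lemma is the main estimate. It shows that the rest of the embedding affects row $i$ through a single shift of order $n^{-1/2}$.

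Let $z$ be an independent standard Gaussian vector in $\mathbb R^{(n-1)q}$. For $f:\mathbb R^q\to\mathbb R$ and typical $H$, put
$$\Phi_f(H,z)=E_a\Big[f(\xi_i)\exp\Big(\frac{v_{-i}\cdot z}{\varepsilon}-\frac{|v_{-i}|^2}{2\varepsilon^2}\Big);\ \text{good}\Big],$$
and put $\Phi_f=0$ for other $H$. Define
$$m=\big(R(\eta-\eta^a)\big)_i,\qquad T(H,z)=m+\varepsilon^{-1}\sum_{j\ne i}(G\Omega R^T)_{ij}z_j .$$
The blocks in this sum are $O(1/n)$, and $m=((R-G)(\eta-\eta^a))_i$. Thus $T$ is $O_\prec(n^{-1/2})$, both in $L^2$ and w.o.p.

**Lemma 5.4** (Conditional law of one row)**.** Suppose $f$ and its first two derivatives are bounded by a power of $n$, and $Ef(\xi_i)=0$. Let $f^*$ be the supremum of $|f|+|\nabla f|+\|\nabla^2f\|$ over a ball about $G_i\eta_i$ of sufficiently large radius $O_\prec(\delta)$. Suppose $E(f^*)^2\prec\varrho^2$, where $\varrho^2\gtrsim e^{-(\log n)^{4/3}}$. Then, with $\kappa=E\nabla f(G_i\eta_i)$,
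$$\|\Phi_f-\kappa\cdot T\|_2^2\prec\delta\varrho^2/n .$$
For the constant function $1$, we have $\|\Phi_1-1\|_2^2\prec1/n$.

***Proof.*** We expand $\Phi_f$ in Hermite polynomials of $z$. Exceptional events change polynomially bounded expectations by $n^{O(1)}e^{-c\log^2n}$, which is much smaller than $\delta^2\varrho^2/n$. In such expectations we insert and remove typicality and goodness freely. Recall that $\xi_i=G_i\eta_i+O_\prec(\delta)$ for typical $H$ and good $a$.

*Degree zero.* This component is $F(H)=E_af(\xi_i)$. Both $F$ and $m$ are centered. By Efron–Stein it suffices to show, for typical $H$, that
$$\sum_{e\not\ni i}s_e(\partial_eF-\kappa\cdot\partial_em)^2\prec\delta^2\varrho^2/n. \tag{12}$$
In a given column write $Q_k=(R_A)_{ik}$ for $k\ne i$. Then $\sum_kQ_k^2\lesssim1$, and $E_aQ_k^2\prec1/n$ by Lemma 5.2(iii). By (7),
$$E_a|\partial_e\xi_i|^2\prec\delta^2/n\quad(e\not\ni i),\qquad\sum_{e\not\ni i}s_e|\partial_e\xi_i|^2\lesssim1 .$$
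Taylor's formula gives $\partial_ef(\xi_i)=\nabla f(\xi_i)\cdot\partial_e\xi_i+O(f^*|\partial_e\xi_i|^2)$. By Cauchy–Schwarz, the remainder contributes to (12) at most a constant times
$$\max_{e\not\ni i}E_a|\partial_e\xi_i|^2\cdot E_a\Big[(f^*)^2\sum_{e\not\ni i}s_e|\partial_e\xi_i|^2\Big]\prec\delta^2\varrho^2/n .$$

Insert (7) in the linear term. Its error contributes $O_\prec(\delta^4\varrho^2/n)$. Lemma 5.2(ii) and (iii), applied to the regular matrix $H^e$, give $E_a(b^{A^e}_{kl}-b^{H^e}_{kl})^2\prec\delta^2/n$. Replacing $b^{A^e}$ by $b^{H^e}$ therefore costs
$$O_\prec(\delta^2/n)\sum_{k,l\ne i}s_{kl}\,\delta^2E_a[(f^*)^2Q_k^2]\prec\delta^2\varrho^2/n .$$

What remains from this column is $\delta(b^{H^e}_{kl}x_k+b^{H^e}_{lk}x_l)$. Here $x_k=E_a[f'(\xi_i)Q_k]$, and $f'$ is the partial derivative belonging to the column. Testing against unit vectors $w$ in Lemma 5.2(iii) gives
$$\sum_{k\ne i}\big(x_k-R_{ik}E_af'(\xi_i)\big)^2\prec\delta^2\varrho^2/n .$$
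We also have $|E_a\nabla f(\xi_i)-\kappa|\prec\delta\varrho$, $|\kappa|\prec\varrho$, $b^{H^e}_{kl}=b_{kl}+O_\prec(\delta)$ and $\sum_{k\ne i}R_{ik}^2\lesssim1/n$. Since $\partial_em=\delta(b_{kl}R_{ik}+b_{lk}R_{il})$ and $\delta^2\sum_ls_{kl}\le1$, this proves (12).

For the remaining degrees, fix a typical $H$, remove row $i$ from $v$ and $v^0$, and put $f^0=f(G_i\eta_i)$. Then $|f(\xi_i)-f^0|\prec\delta f^*$ and $|Ef^0|\prec\delta\varrho$.

*Degree one.* This component is $E_a[f(\xi_i)v]\cdot z/\varepsilon$. Testing against unit vectors in Lemma 5.2(iii) gives
$$|E_a[f(\xi_i)v]-E[f^0v^0]|\prec\delta\varrho/\sqrt n .$$
Furthermore,
$$E[f^0a_l]=s_{il}E\,\partial_{\{i,l\}}f^0=s_{il}\big(\delta\,\kappa\cdot G_ib_{il}+O_\prec(\delta^2\varrho)\big). \tag{13}$$
By (4), $E[f^0v^0]$ is within $O_\prec(\delta\varrho/\sqrt n)$ of $\mathrm{Cov}(v^0,\kappa\cdot G_i\eta_i)$. Since $\mathrm{Cov}(G_i\eta_i,v_j^0)=(G\Omega R^T)_{ij}$, the component is $\kappa\cdot(T-m)$ up to the required error.

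*Degree two.* The norm of this component is $O_\prec(\|E_a[f(\xi_i)vv^T]\|_F)$. Let primes denote an independent copy of $a$. For a scalar $\chi(a)$ and vectors $x(a),y(a)$,
$$\|E[\chi xy^T]\|_F^2=E[\chi\chi'(x\cdot x')(y\cdot y')]\le\big(E[\chi^2(x\cdot x')^2]\;E[\chi^2(y\cdot y')^2]\big)^{1/2}.$$
By Lemma 5.2, $E[\chi^2(x\cdot x')^2]$ is $O_\prec(E\chi^2/n)$ when $x$ is $v$ or $v^0$, and is $O_\prec(\delta^4E\chi^2/n)$ when $x=v-v^0$. Hence, up to $O_\prec(\delta\varrho/\sqrt n)$ in Frobenius norm, we may replace $E_a[f(\xi_i)vv^T]$ by $VE[f^0aa^T]V^T$.

Since $a_l^2=s_{il}+(1-2p_{il})a_l$, formula (13) and the bound on $Ef^0$ show that the diagonal entries of $E[f^0aa^T]$ are $O_\prec(\delta\varrho\,d/n)$. Its off-diagonal entries are
$$s_{ik}s_{il}\,E\,\partial_{\{i,k\}}\partial_{\{i,l\}}f^0=O_\prec(\delta^2\varrho\,d^2/n^2).$$
Its Frobenius norm is thus $O_\prec(\varrho\sqrt{d/n})$. By (4), the component has norm $O_\prec(\delta\varrho/\sqrt n)$.

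*Degrees three and higher.* Put $\Psi(x)=e^x-1-x-x^2/2$. The total squared norm of these components is
$$E\big[f(\xi_i)f(\xi_i')\,\Psi(v\cdot v'/\varepsilon^2);\ a,a'\text{ good}\big].$$
For good rows, $|v\cdot v'|/\varepsilon^2\le L_1$ with a deterministic $L_1\prec1$, and
$$v\cdot v'=a\cdot V^T(v^0)'+O_\prec(\delta),\qquad |V^T(v^0)'|\prec\delta .$$
Apply Bernstein's inequality with $a'$ fixed. With a larger power of $L$ in the bound, $|v\cdot v'|\prec\delta$ outside an event of probability at most $2e^{-L_1-\log^2n}$. Since $|\Psi|\le e^{L_1}$, that event contributes $n^{O(1)}e^{-\log^2n}$. Elsewhere $|\Psi(v\cdot v'/\varepsilon^2)|\prec\delta(v\cdot v')^2$. By symmetry and Lemma 5.2, the total is at most
$$O_\prec(\delta)\,E[f(\xi_i)^2(v\cdot v')^2;\ a,a'\text{ good}]\prec\delta\varrho^2/n .$$

Finally, up to a negligible term, $E_z(\Phi_1-1)^2=E[e^{v\cdot v'/\varepsilon^2}-1;\ a,a'\text{ good}]$. The same truncation bounds this by $O_\prec(|E_av|^2+E(v\cdot v')^2)$, which is $O_\prec(1/n)$. □

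For random vectors, write $x\approx y$ if $E|x-y|^2\prec\delta^{1/2}$. Let $\rho=-\nabla\log\mu(Y)$ be the score. Gaussian integration by parts gives $\rho=\varepsilon^{-1}E[g\mid Y]$.

**Lemma 5.5** (Score identity)**.** $\rho\approx\Gamma^{-1}Y-\nabla h(Y)$.

***Proof.*** Put $\psi_i(y)=\Sigma_i^{-1}y-\nabla h_i(y)$. On $\mathcal B_i$ this equals $-\nabla\log\nu_i(y)$. Put $T_i=T(H,g_{-i})$ and
$$\Theta=E\big[g_i/\varepsilon-\psi_i(Y_i)+\Sigma_i^{-1}T_i\ \big|\ Y\big].$$
We first show that
$$E|\Theta|^2\prec\delta^{1/2}/n. \tag{14}$$
The variable inside the conditional expectation is $O_\prec(1)$ w.o.p. and has polynomially bounded moments. Thus, for some $L_2\prec1$, the function
$$F(Y)=\Theta\,\mathbf 1\{|\Theta|\le L_2,\ Y_i\in\mathcal B_i\}$$
differs from $\Theta$ negligibly in $L^2$. We omit negligible terms below.

Define a reference vector $\tilde Y$ by $\tilde Y_{-i}=\xi^H_{-i}+\varepsilon z$, with $\tilde Y_i\sim\nu_i$ independent of $(H,z)$. Given $(H,a)$, the variable $Y_i$ has density $\varphi(y-\xi_i)$. Independently of it, $g_{-i}+v_{-i}/\varepsilon$ has, relative to the standard Gaussian law, the exponential density in the definition of $\Phi$. So the law of $(H,Y_i,g_{-i}+v_{-i}/\varepsilon)$, restricted to typical $H$ and good $a$, has density
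$$1+\ell=\Phi_{\varphi(y-\cdot)}(H,z)/\nu_i(y)$$
relative to the law of $(H,\tilde Y_i,z)$.

For $y\in\mathcal B_i$, apply Lemma 5.4 to $\varphi(y-\cdot)-\nu_i(y)$. By (9) and the bound $\varphi^2\prec\varphi$, we may take $\varrho^2=\nu_i(y)$. Using the bound on $\Phi_1$ as well, we obtain
$$E[\ell^2;\ \tilde Y_i\in\mathcal B_i]=\int_{\mathcal B_i}\frac{\|\Phi_{\varphi(y-\cdot)}-\nu_i(y)\|_2^2}{\nu_i(y)}\,dy\prec\frac{\mathrm{vol}(\mathcal B_i)}n\prec\frac1n. \tag{15}$$
Let $x=\|F(Y)\|_2$ and $\tilde x=\|F(\tilde Y)\|_2$. Since $|F|\prec1$, (15) gives $\tilde x^2\le x^2+O_\prec(\tilde x/\sqrt n)$. Hence $\tilde x\prec x+n^{-1/2}$.

Next apply Lemma 5.4, with the same $\varrho$, to the components of
$$f_y=-(\nabla\varphi)(y-\cdot)-\psi_i(y)\varphi(y-\cdot).$$
We have $Ef_y(\xi_i)=0$ for $y\in\mathcal B_i$. By (10),
$$E\nabla f_y(G_i\eta_i)=\nu_i(y)\big(-\Sigma_i^{-1}+O_\prec(\delta)\big).$$
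The same change of measure, followed by Cauchy–Schwarz, gives
$$E\big[F(Y)\cdot(g_i/\varepsilon-\psi_i(Y_i))\big]=-E\big[F(\tilde Y)\cdot\Sigma_i^{-1}T(H,z)\big]+O_\prec(\delta^{1/2}\tilde x/\sqrt n).$$

By Lemma 5.2(iii), $T_i-T(H,g_{-i}+v_{-i}/\varepsilon)$ has $L^2$ norm $O_\prec(1/n)$. Since $|T|\prec n^{-1/2}$ w.o.p., (15) gives
$$E\big[F(Y)\cdot\Sigma_i^{-1}T_i\big]=E\big[F(\tilde Y)\cdot\Sigma_i^{-1}T(H,z)\big]+O_\prec((x+\tilde x)/n).$$
The left sides of the last two displays add up to $x^2$, and the leading terms on the right cancel. Thus $x^2\prec\delta^{1/2}n^{-1/2}(x+n^{-1/2})$, which proves (14).

Write $\mathbf T=(T_1,\dots,T_n)$. Summing (14) over $i$ gives
$$\Sigma\rho\approx Y-\Sigma\nabla h(Y)-E[\mathbf T\mid Y]. \tag{16}$$
For each $i$, the vector $m$ differs from $((R-G)\eta)_i$ by $O(1/n)$ in $L^2$. The diagonal blocks of $G\Omega R^T$ are $\Sigma_i-\varepsilon^2I_q+O(1/n)$. Also $R-G=(I-GJ)R$, and $I-GJ$ is flat. Lemma 5.3 therefore gives
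$$\mathbf T\approx(I-GJ)\xi+(G\Omega R^T-\Sigma+\varepsilon^2I)\,g/\varepsilon .$$
Substituting $\xi=Y-\varepsilon g$ and conditioning on $Y$, we get
$$E[\mathbf T\mid Y]\approx(I-GJ)Y+(GJ\Gamma-\Sigma)\rho .$$
Now (16) becomes $GJ(\Gamma\rho-Y)\approx-\Sigma\nabla h(Y)$, or equivalently
$$\rho\approx\Gamma^{-1}Y-\Gamma^{-1}RG^{-1}\Sigma\,\nabla h(Y).$$
The matrix $\Gamma^{-1}RG^{-1}\Sigma-I$ is flat, so (11) finishes the proof. □

### 5.4 Proofs of the Main Results

***Proof of Theorem 2.2.*** Let $\Gamma'$ be any symmetric matrix with $\varepsilon^2I\preceq\Gamma'\preceq CI$ such that $\Gamma'-\Sigma$ has entries $O(1/n)$. Define $S'$ by (1) with $\Gamma'$ in place of $\Gamma$, so that $S'\Sigma S'^T=\Gamma'$.

With $N=\Sigma^{-1/2}(\Gamma'-\Sigma)\Sigma^{-1/2}$, the functional calculus gives
$$(I+N)^{\pm1/2}=I\pm N/2+NB_\pm N,\qquad \|B_\pm\|\lesssim\varepsilon^{-C}.$$
Thus $S'-I$ and $S'^{-1}-I$ have entries $O(\varepsilon^{-C}/n)$.

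The law $\pi'=S'_\#r$ has density proportional to
$$\exp\big(-\tfrac12y^T\Gamma'^{-1}y+h(S'^{-1}y)\big).$$
Since $\|\nabla^2h\|\prec\delta$, we have $-\nabla^2\log\pi'\succeq cI$. For such a law, the Bakry–Émery inequality [20] states that
$$\mathrm{KL}(\mu\,\|\,\pi')\le(2c)^{-1}E_\mu|\nabla\log(\mu/\pi')|^2 .$$
By (11),
$$-\nabla\log\pi'(Y)=\Gamma'^{-1}Y-(S'^{-1})^T\nabla h(S'^{-1}Y)\approx\Gamma'^{-1}Y-\nabla h(Y).$$
Lemmas 5.3 and 5.5 now yield
$$\mathrm{KL}(\mu\,\|\,\pi')\le C\|\Gamma^{-1}-\Gamma'^{-1}\|_F^2+O_\prec(\delta^{1/2}). \tag{17}$$

*Part (a).* Take $\Gamma'=\Gamma$ and write $\pi=S_\#r$. Pinsker's inequality gives $\mathrm{TV}(\mu,\pi)\prec\delta^{1/4}=d^{-1/8}$, and $\mathrm{TV}(r,\nu)$ is negligible.

*Part (b).* We use an elementary bound. If the pairs $(x_i,y_i)$ are independent across $i$ and centered, and $N$ is flat, then
$$E|x\cdot Ny|\prec\max_i\|x_i\|_2\,\max_i\|y_i\|_2 . \tag{18}$$
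Indeed, Cauchy–Schwarz bounds the diagonal terms, and off-diagonal terms belonging to different unordered pairs are orthogonal. Negligible means add a negligible error.

Let $\Lambda$ be the log density ratio of $N(0,\Gamma)$ to $N(0,\Sigma)$. Then
$$\log(\pi/r)(y)=\Lambda(y)+h(S^{-1}y)-h(y).$$
With $N=S^{-1}-I$, the last difference is $\nabla h(y)\cdot Ny+O_\prec(\delta|Ny|^2)$. By (18), its mean absolute value under $r$ is $O_\prec(\delta)$.

Since $r_i/\gamma_i=1+O_\prec(\delta)$, independent maximal couplings of the rows produce $y\sim r$ and $y'\sim N(0,\Sigma)$ with $E|y_i-y_i'|^2\prec\delta$. Applying (18) to
$$\Lambda(y)-\Lambda(y')=-\tfrac12(y-y')\cdot(\Gamma^{-1}-\Sigma^{-1})(y+y')$$
gives
$$E\big|\log(\pi/r)(y)-\Lambda(y')\big|\prec\delta^{1/2}. \tag{19}$$
Now $\mathrm{TV}(\pi,r)=E_r(1-\pi/r)_+$, and $x\mapsto(1-e^x)_+$ is 1-Lipschitz. So (b) follows from (19) and (a).

*Part (c).* Taking $\Gamma'=\Sigma$ in (17) gives $\mathrm{KL}(\mu\,\|\,r)\lesssim\omega^{-4}$, and hence $E_\mu(\log(\mu/r))_+\lesssim\omega^{-4}$. By Markov's inequality,
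$$\mu(\mathcal A)\le e^xr(\mathcal A)+C\omega^{-4}/x .$$
Similarly $\mathrm{KL}(N(0,\Sigma)\,\|\,N(0,\Gamma))\lesssim\omega^{-4}$, so (19) gives $E_r(\log(r/\pi))_+\lesssim\omega^{-4}$. Thus $r(\mathcal A)\le e^x\pi(\mathcal A)+C\omega^{-4}/x$. Finally, replace $r$ by $\nu$ and $\pi$ by $\mu$.

*Part (d).* Take $\Gamma'=\Sigma_{\mathcal I}\oplus\Gamma_{\mathcal I^c}$. Then $\Gamma'\succeq\omega I$ and $\|\Gamma-\Gamma'\|_F^2\lesssim|\mathcal I|/n$. The law $\pi'$ is the product of $r_{\mathcal I}$ and a law on the other rows. Apply (17) and Pinsker's inequality. Replacing the second factor by $\mu_{\mathcal I^c}$ at most doubles the bound. □

***Proof of Corollary 2.3.*** For a symmetric square-integrable kernel $k$, the spectrum of the matrix $(k(Z_i,Z_j)\mathbf 1\{i\ne j\}/n)$ converges almost surely to that of the integral operator, in the $\ell^2$ matching distance [21, Theorem 3.1]. Apply this to $k(z,z')=W(z,z')/\sqrt{\bar W(z)\bar W(z')}$.

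By Hoeffding's inequality, $(\bar D_M)_{ii}-\bar W(Z_i)\to0$ uniformly in $i$, in probability. Hence Assumption 2.1 holds for a fixed $K$ with probability tending to one. Apply Theorem 2.2(c) conditionally on $(Z,X)$ and on any auxiliary randomization, and integrate. Letting first $n\to\infty$ and then $x\to\infty$ gives mutual contiguity. The remaining statements are immediate consequences. □

***Proof of Theorem 3.1.*** Let $\Pi$ be the orthogonal projection onto vectors whose rows are constant within blocks. The selected population eigenvectors are constant within blocks, because the eigenvalues on the orthogonal complement are $O(1/n)$.

Consequently $\Gamma$ and $\Sigma$ commute with permutations within blocks, and so with $\Pi$. The laws $\nu_i$ and $r_i$ depend only on the block of $i$. Since $\Gamma-\Sigma$ has entries $O(1/n)$ and has this symmetry, its operator norm on $\ker\Pi$ is $O(1/n)$. Thus $N_0=\Pi(\Gamma-\Sigma)\Pi$ has bounded rank, and
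$$\|\Gamma-\Sigma-N_0\|_F\to0 .$$

*Part (a).* Take $\Gamma'=\Sigma+N_0$ in (17). Then $\mathrm{TV}(\mu,S'_\#r)\to0$ and $(I-\Pi)S'=I-\Pi$. Centering the blocks is the map $I-\Pi$, which proves (a).

*Part (b), sufficiency.* Let $N_+$ be the positive part of $N_0$, and put $\Gamma'=\Sigma+N_+$. The hypothesis gives $\|\Gamma-\Gamma'\|_F\to0$. Hence $\mathrm{TV}(\mu,\pi')\to0$ by (17).

Let $Y^*=y+\theta$, where $y\sim r$ and $\theta\sim N(0,N_+)$ are independent. Its law $\mu^*$ is conditionally *i.i.d.*, since $\theta$ is constant within blocks. Its score $\rho^*$ satisfies
$$\rho^*=E[\Sigma^{-1}y-\nabla h(y)\mid Y^*],\qquad E[\theta\mid Y^*]=N_+\rho^*,$$
where the second identity is Gaussian integration by parts. Therefore
$$\Gamma'\rho^*=Y^*-\Sigma\,E[\nabla h(y)\mid Y^*].$$
We have $|\nabla h(y)-\nabla h(Y^*)|\prec\delta|\theta|$ and $E|\theta|^2\lesssim1$. Together with the independence of the rows of $y$, this shows that (11) holds for $Y^*$. Since $\Gamma'^{-1}\Sigma-I$ is flat, it follows that $\rho^*\approx\Gamma'^{-1}Y^*-\nabla h(Y^*)$. The proof of (17) then gives $\mathrm{KL}(\mu^*\,\|\,\pi')\to0$, and so $\mathrm{TV}(\mu,\mu^*)\to0$.

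*Part (b), necessity.* Suppose that $\mu^*$ is conditionally *i.i.d.* with $\mathrm{TV}(\mu,\mu^*)\to0$, but that the eigenvalue condition fails. Pass to a subsequence with unit vectors $x=\Pi x$ such that
$$x^T\Gamma x\to\sigma_1^2,\qquad x^T\Sigma x\to\sigma_2^2>\sigma_1^2 .$$
For block $k$, let $n_k$ be its size, $x^{(k)}$ the common row of $x$, and $\Sigma^{(k)}$ the common block of $\Sigma$. We may assume that $n_k/n$, $\sqrt n\,x^{(k)}$ and $\Sigma^{(k)}$ all converge.

By Lemma 5.3 and Lindeberg's theorem, $x\cdot Y$ converges in law to $N(0,\sigma_1^2)$ under $\mu$, and hence under $\mu^*$.

Under $\nu$, the empirical law of block $k$ converges weakly in probability to $N(0,\lim\Sigma^{(k)})$. By contiguity the same holds under $\mu$, and thus under $\mu^*$. The conditional law of large numbers shows that the random row law of block $k$ in the mixture $\mu^*$ has the same weak limit in probability.

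Consider any deterministic sequence of row laws with this limit, and let $y,y'$ be independent draws from them. Fatou's lemma gives
$$\liminf\,n_k\big(1-|Ee^{\mathrm i\,x^{(k)}\cdot y}|^2\big)=\liminf\,n_kE\big[1-\cos\big(x^{(k)}\cdot(y-y')\big)\big]\ge\lim\,n_k\,(x^{(k)})^T\Sigma^{(k)}x^{(k)} .$$
Multiplying the conditional characteristic functions over all rows, and averaging over the mixture, yields
$$\limsup\big|E_{\mu^*}e^{\mathrm i\,x\cdot Y}\big|\le e^{-\sigma_2^2/2}<e^{-\sigma_1^2/2}.$$
This contradicts the limit $N(0,\sigma_1^2)$. □
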